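# A NEARLY OPTIMAL TRANSFORMATION OF THE CENTRAL PATH FOR A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheirfam's infeasible interior-point method for linear optimization transforms the centering equations, takes one full-Newton step per iteration, and uses a fixed barrier update $\theta$ of order $1/n$. We determine, up to logarithmic factors, how much can be gained by changing the transformation, when it is allowed to couple the equations. For every sufficiently large $n$ there is a smooth diffeomorphism of $R^n$, independent of the problem data, for which the method is well-defined with $\theta=1/(\sqrt n\log^7n)$, under the usual assumption that the starting point dominates an optimal solution. The factor $n$ in the iteration bound then becomes $\sqrt n\log^7 n$. This is an existence result, and we do not bound the cost of evaluating the transformation. No transformation admits $\theta\ge1/\sqrt n$. A fixed continuously differentiable concave or convex function applied componentwise, such as Kheirfam's, admits only $\theta=O(1/n)$.

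**Key words:** *linear optimization, infeasible interior-point methods, algebraic equivalent transformation, lower bounds*

**Mathematics Subject Classification:** *90C51, 90C05*

## 1 Introduction

Since Karmarkar's work [6], the number of Newton steps has been the main measure of complexity for interior-point methods for linear optimization (LO). For problems with $n$ variables, the classical feasible methods reduce the duality gap by a constant factor in $O(\sqrt n)$ steps.

Roos [15] designed a full-Newton step infeasible interior-point method (IIPM) that needs $O(n)$ steps for this task, and he later removed its centering steps [16]. A conjecture in [15] would have given $O(\sqrt n)$, but Gu and Roos [4] disproved it. The order $\sqrt n$ can be reached from an infeasible start by other means, notably through artificial or self-dual problems [13, 19]. Yang [18] reports it for an arc-search method with variable step lengths. Those results do not concern the scheme of [15, 16], in which each iteration multiplies the barrier parameter and the residuals by a factor $1-\theta$ fixed in advance.

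Darvay [3] obtained new search directions by applying a function $\psi$ to both sides of the centering equations before linearizing them. This technique was brought to IIPMs in [1]. Kheirfam [7] asked whether a new transformation could be combined with the method without centering steps. He showed that $\psi(t)=\sqrt t/(2(1+\sqrt t))$ works with $\theta=1/(10\sqrt2\,n)$. A further direction gives $\theta=1/(22n)$ [8], and Lee and Yun [10] have recently proved a bound linear in $n$ for a whole class of functions, using centering steps. In all these results the transformation affects only the constant. This raises the question of whether any transformation can improve the order of the bound in [7].

We show that one can. We keep the starting point, the full steps and the fixed update of [7], but let the transformation act on the whole vector of complementarity products. Under the assumption of [7] that the starting point dominates an optimal solution, we prove the following.

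- For each large $n$, some smooth transformation admits $\theta=1/(\sqrt n\log^7n)$ on all problems with $n$ variables (Theorem 4.6). This is the main result.
- Every transformation requires $\theta<1/\sqrt n$ (Theorem 5.1), so the exponent $1/2$ is optimal.
- A fixed concave or convex $C^1$ function $\psi$, applied componentwise, requires $\theta=O(1/n)$ (Theorem 5.2). This covers the three directions discussed in [7].

To our knowledge, this is the first transformation that changes the order of the iteration bound of a full-Newton step IIPM. The result is theoretical. The transformation comes from a probabilistic argument, it is not an algebraic function, and $n$ must be very large.

The construction has three parts. First, we raise the target value of $x_is_i$ whenever $x_i/s_i$ changes quickly. This is a form of target following [5]. Raising the weights of congested coordinates goes back to Mądry [12], and letting weights move a logarithmic factor faster than slacks to Lee and Sidford [11]. Amortized energy arguments related to ours appear in [12, 17]. Second, such a rule needs memory, whereas a transformation sees only the current vector $xs/\mu$. We keep the memory sparse and record it continuously in perturbations of size $1/n$ of the target, in a way that survives the error of the Newton step. Here we use random periodic functions, as in [2, 14]. Third, we show that the resulting rule is the exact Newton step of a diffeomorphism, by the standard device of extending a linearization along a flow (see, e.g., [9]).

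Section 2 recalls the perturbed problems. Section 3 presents the algorithm and constructs the transformation, and Section 4 analyzes it. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We study the pair

$$(P)\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. Let $e$ be the all-one vector. As in [7], a number $\xi>0$ is given such that some optimal solution $(x^*,y^*,s^*)$ satisfies

$$0\le x^*\le\xi e,\qquad0\le s^*\le\xi e.\tag{2.1}$$

The starting point is $\xi(e,0,e)$, with residuals $r_b^0=b-\xi Ae$ and $r_c^0=c-\xi e$. The equality constraints of the perturbed problems at level $\nu\in[0,1]$ are

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0.\tag{2.2}$$

The centering equations are $xs=\mu e$, where $\mu=\nu\xi^2$. Dividing $b$, $c$ and the variables by $\xi$ does not change $xs/\mu$. In the lemmas and proofs we therefore take $\xi=1$ and $\mu=\nu$.

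Products, quotients and scalar functions of vectors are taken entrywise, and so is an $O(\cdot)$ term in a relation between vectors. We write $[a]_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. Put

$$G=G(x,s):=(e-x^*)^Ts+(e-s^*)^Tx,\qquad n^*:=(e-x^*)^T(e-s^*)\in[0,n].$$

The next lemma is a form of the usual orthogonality argument for IIPMs (cf. [15]).

**Lemma 2.1.** *Let $(x,y,s)$ and $(x',y',s')$ satisfy (2.2) at levels $\nu$ and $\nu'$, and let $G'=G(x',s')$. Then*

$$-(x-x')^T(s-s')=(\nu'-\nu)(G-G')+(\nu'-\nu)^2n^*.\tag{2.3}$$

*If $x,s\ge0$ and $\nu>0$, then $0\le G\le n+x^Ts/\nu$.*

*Proof.* The vector $x-x'+(\nu'-\nu)(e-x^*)$ lies in $\ker A$, and $s-s'+(\nu'-\nu)(e-s^*)$ lies in $\operatorname{im}A^T$. Their orthogonality is (2.3). Now take $(x',s')=(x^*,s^*)$ and $\nu'=0$, so that $G'=n-n^*$. Since $(x-x^*)^T(s-s^*)\le x^Ts$, we get $G\le x^Ts/\nu+n-(1-\nu)n^*$. Finally, $G\ge0$ by (2.1). □

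## 3 New Search Direction and the Algorithm

A *transformation* is an injective $C^1$ map $\Psi$ from the positive orthant to $R^n$ whose Jacobian is everywhere nonsingular. The centering equations are equivalent to $\Psi(xs/\mu)=\Psi(e)$. In [7], $\Psi$ is *componentwise*, that is, $\Psi(t)_i=\psi(t_i)$. The *Newton map* of $\Psi$ is

$$F(t):=t+\Psi'(t)^{-1}\big(\Psi(e)-\Psi(t)\big).$$

With $t:=xs/\mu$ and $w=F(t)$, the Newton system of [7] reads

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=\mu(w-t).\tag{3.1}$$

We call $w$ the *target*. For $x,s>0$ the system has a unique solution for every $w$. The algorithm is shown in Figure 1.

```
Input: transformation Ψ; accuracy ε > 0; update θ, 0 < θ < 1.
begin
   x := ξe;  y := 0;  s := ξe;  μ := ξ²;  ν := 1;
   while max(xᵀs, ‖b − Ax‖, ‖c − Aᵀy − s‖) > ε do
      solve (3.1) with w = F(xs/μ);
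      (x, y, s) := (x, y, s) + (Δx, Δy, Δs);
      μ := (1 − θ)μ;  ν := (1 − θ)ν;
   end
end
```

Figure 1: The algorithm of [7], with $x^Ts$ in place of $n\mu$ in the stopping test.

We say that $\theta$ is *safe* for $\Psi$ if all iterates satisfy $x,s>0$, for every problem with $n$ variables, every $\xi$ satisfying (2.1), and every $\epsilon>0$.

Define

$$v:=\sqrt t,\quad d_x:=\frac{v\Delta x}{x},\quad d_s:=\frac{v\Delta s}{s},\quad p:=d_x+d_s,\quad q:=d_x-d_s.$$

A superscript $+$ marks values after an iteration. Then $x^+=x(v+d_x)/v$, $s^+=s(v+d_s)/v$, and

$$p=\frac{w-t}{v},\qquad(1-\theta)t^+=w+d_xd_s,\qquad d_xd_s=\frac{p^2-q^2}4.\tag{3.2}$$

In particular, $\|d_xd_s\|_1\le(\|p\|^2+\|q\|^2)/4$.

**Lemma 3.1.** *Let $x,s>0$ satisfy (2.2), and let the target be arbitrary.*

(i) *We have $\|q\|^2\le\|p\|^2+4\theta(G^+-G)+4\theta^2n$.*

(ii) *If $\Delta x-x\alpha/v\in\ker A$ and $\Delta s-s\beta/v\in\operatorname{im}A^T$, then $\|q\|\le\|p\|+2\|\alpha\|+2\|\beta\|$.*

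*Proof.* Applied to the new and the old point, (2.3) gives $-d_x^Td_s=\theta(G^+-G)+\theta^2\nu n^*$. This proves (i). In (ii), the vectors $d_x-\alpha$ and $d_s-\beta$ are orthogonal, so $\|q-\alpha+\beta\|=\|p-\alpha-\beta\|$. □

### 3.1 A rule for the targets

Until the end of Section 4, $n$ exceeds a suitable absolute constant, and all constants in $O(\cdot)$ are absolute. Let $\ell:=\log n$ and

$$\theta=\frac{\ell^{-7}}{\sqrt n},\quad\lambda=\frac{\ell^{-5/2}}{\sqrt n},\quad\rho=\frac{\ell^{2}}{\sqrt n},\quad\eta=\ell^{-4/3},\quad\kappa=1-\frac1\ell,\quad K=n\ell^{-8/7}.\tag{3.3}$$

Note that $\lambda^2=\rho\theta$, $\eta=o(1/\ell)$ and $1/n=o(\rho^2)$. For $z\in R^n$ put

$$H(z):=n\log\Big(\frac1n\sum_{i=1}^n\exp z_i\Big),\qquad\pi(z):=\exp\Big(z-\frac{H(z)}ne\Big).$$

Then $e^T\pi(z)=n$. If $z\ge0$ and $H(z)\le n/2$, then $\pi(z)\ge0.6e$. If $H(z)\le n$, then $z\le2\ell e$.

Consider positive iterates with indices $0,\dots,k$, generated from the starting point by full steps (3.1). Let $w^j$ be the target at iterate $j$, for $0\le j\le k$. We call this a *controlled run* if there are $z^0,\dots,z^k$ with the following two properties, where $\pi^j:=\pi(z^j)$ and $\sigma^j:=|q^j|/\sqrt{\pi^j}$.

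**(C1)** $z^0=0$, $w^0=e$, and $\|w^j-\pi^j\|_\infty\le2/n$ for $j\le k$.

**(C2)** For each $j<k$ there are $\tilde\rho\in[\rho,2\rho]^n$ and $\tilde\lambda\in[\lambda,2\lambda]^n$ such that

$$z^{j+1}=[z^j+f^j-\tilde\lambda]_+,\qquad f^j:=[\kappa\sigma^j-\tilde\rho]_+.$$

Here $\sigma_i^j$ is approximately the relative change of $x_i/s_i$ in step $j$. Thus $z_i$ grows when this change is large and decays slowly otherwise.

By (3.2), we can recover $|q^j|$ from $t^{j+1}$ if we remember $w^j$ and $|p^j|$. As a sparse substitute for $p^2$ we shall remember

$$g(z,t):=\Big[\frac{(\pi(z)-t)^2}{t}-\frac{\rho^2}{16}e\Big]_+.$$

### 3.2 Recording the memory in the target

Let $\Sigma$ be the set of all $u=(z,g)\in R^{2n}$ such that $z\ge0$, $H(z)\le n/2$, $0\le g\le e$, and each of $z$ and $g$ has at most $K$ nonzero entries. This set is compact and contains $0$.

**Lemma 3.2.** *There is a continuous map $\Gamma:R^{2n}\to R^n$ with $\Gamma(0)=e$ and $\|\Gamma(z,g)-\pi(z)\|_\infty\le1/n$ everywhere, such that for $u,u'\in\Sigma$,*

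$$\|\Gamma(u)-\Gamma(u')\|_1\le\tfrac1{200}\quad\Longrightarrow\quad\|u-u'\|_\infty\le n^{-3}.$$

*Proof.* Let $\Lambda(a):=2\operatorname{dist}(a,\mathbb Z)\in[0,1]$. For $i=1,\dots,n$, choose $\omega_i$ uniformly in $[0,2n^3]^{2n}$ and $\phi_i$ uniformly in $[0,1]$, all independently. Set

$$\Gamma_i(u):=\pi_i(z)+\frac{\Lambda(\omega_i^Tu+\phi_i)-\Lambda(\phi_i)}n.$$

Only the implication needs proof.

Fix $u,u'$ with $\|u-u'\|_\infty\ge n^{-3}/2$. The fractional part $\phi_i'$ of $\omega_i^Tu'+\phi_i$ is independent of $\omega_i$. Condition on $\phi'_i$ and on all entries of $\omega_i$ except one at which $|u-u'|$ is largest. Then $\phi_i'+\omega_i^T(u-u')$ is uniform on an interval of length at least $1$. Its fractional part has density at most $2$, and so does its image under $\Lambda$. Hence

$$\Pr\Big(|\Gamma_i(u)-\Gamma_i(u')|\le\frac1{64n}\Big)\le\frac1{16}.$$

These $n$ events are independent, so the probability that at least $n/2$ of them occur is at most $2^n16^{-n/2}=2^{-n}$. When fewer occur, $\|\Gamma(u)-\Gamma(u')\|_1\ge1/128$.

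Round the entries of all points of $\Sigma$ down to multiples of $n^{-6}$. This produces at most $(2n^8)^{2K}=\exp(o(n))$ points. By the union bound, we can fix $\Gamma$ so that the bound $1/128$ holds for every pair of rounded points at distance at least $n^{-3}/2$.

Finally, $\Gamma$ is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$ with constant $2n+8n^4$. If $u,u'\in\Sigma$ and $\|u-u'\|_\infty>n^{-3}$, rounding them therefore gives $\|\Gamma(u)-\Gamma(u')\|_1\ge1/128-O(n^{-2})>1/200$. □

For $u\in\Sigma$ let

$$B_u:=\{t:\ \|(1-\theta)t-\Gamma(u)\|_1<1/400\},\qquad\Omega:=\bigcup_{u\in\Sigma}B_u.$$

Let $\Omega_0\subset\Omega$ be the compact set defined in the same way with "$\le1/800$" in place of "$<1/400$". Every $t\in\Omega$ satisfies $t\ge e/2$ and $e^Tt\ge(n-2)/(1-\theta)\ge n+3$.

Take a locally finite partition of unity $\{\chi_u\}$ on $\Omega$ subordinate to $\{B_u\}$, and put $\hat u(t)=(\hat z,\hat g):=\sum_u\chi_u(t)u$. This map is continuous. If $t\in B_u\cap B_{u'}$, then Lemma 3.2 gives $\|u-u'\|_\infty\le n^{-3}$. Therefore

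$$u\in\Sigma,\ t\in B_u\quad\Longrightarrow\quad\|\hat u(t)-u\|_\infty\le n^{-3}.\tag{3.4}$$

### 3.3 The transformation

For $t\in\Omega$ define

$$\hat\sigma(t):=\sqrt{\frac{\big[\hat g-4\big((1-\theta)t-\pi(\hat z)\big)\big]_+}{\pi(\hat z)}},\qquad Z(t):=\Big[\hat z+\big[\kappa\hat\sigma(t)-\tfrac32\rho e\big]_+-\tfrac32\lambda e\Big]_+,\tag{3.5}$$

and let $F_0(t):=\Gamma\big(Z(t),g(Z(t),t)\big)$. The map $F_0$ is continuous on $\Omega$, and $e^TF_0\le n+1$.

Choose a smooth function $\chi:R^n\to[0,1]$ that equals $1$ on $\Omega_0$ and has compact support in $\Omega$. By the Weierstrass theorem, there is a polynomial map $F_1$ with $\|F_1-F_0\|_\infty\le n^{-2}$ on that support. Set

$$F:=e+\chi\,(F_1-e).\tag{3.6}$$

This map satisfies the hypotheses of the following lemma.

**Lemma 3.3.** *Let $F:R^n\to R^n$ be $C^\infty$, with $e^TF\le n+2$ everywhere and $F=e$ outside a compact subset of $\{t:e^Tt\ge n+3\}$. Then $F$ is the Newton map of a $C^\infty$ diffeomorphism $\Psi$ of $R^n$ that is the identity on $U:=\{t:e^Tt<n+3\}$.*

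*Proof.* Let $\varphi_\tau$ and $\bar\varphi_\tau$ be the flows of the vector fields $F(t)-t$ and $e-t$. Both are defined for all real $\tau$, because $F$ is bounded. The fields agree on $U$, which is convex and contains $e$, so $U$ is forward invariant for both. Outside $U$, each flow decreases $e^Tt$ at rate at least $1$. Hence every orbit enters $U$.

Define $\Psi(t):=\bar\varphi_{-\tau}(\varphi_\tau(t))$, where $\tau\ge0$ is such that $\varphi_\tau(t)\in U$. The value does not depend on $\tau$. The same $\tau$ can be used in a neighborhood of $t$, so $\Psi$ is smooth. Interchanging the two flows gives a smooth inverse. Taking $\tau=0$ shows that $\Psi$ is the identity on $U$.

Differentiating $\Psi\circ\varphi_\tau=\bar\varphi_\tau\circ\Psi$ at $\tau=0$ yields

$$\Psi'(t)(F(t)-t)=e-\Psi(t)=\Psi(e)-\Psi(t).\qquad\square$$

We denote by $\Psi_n$ the transformation obtained from (3.6). It depends only on $n$.

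## 4 Analysis of the Algorithm

We first analyze an arbitrary controlled run, and then show that $\Psi_n$ generates one. Write $H^j:=H(z^j)$. In Subsections 4.1 and 4.2 we consider a controlled run with last index $k$ and assume that

$$\|p^j\|\le\eta,\qquad\|q^j\|\le\eta,\qquad H^j\le n/2\qquad\text{for all }j<k.\tag{4.1}$$

Subsection 4.3 removes this assumption.

Let $j<k$ and $h^j:=z^{j+1}-z^j$. We have $\pi^j\ge0.6e$, so $\|\sigma^j\|\le2\eta$. By (C2),

$$h^j=f^j-\gamma^j,\quad\text{where }0\le\gamma^j\le2\lambda e\ \text{ and }\ \gamma_i^j\ge\lambda\text{ if }z_i^{j+1}>0.\tag{4.2}$$

Thus $\|h^j\|_\infty\le2\eta$. This gives $\pi^{j+1}=(1+O(\eta))\pi^j$ and $H^{j+1}\le H^j+2\eta n$. By (3.2) and (C1),

$$t^{j+1}-\pi^j=\theta t^{j+1}+d_x^jd_s^j+O(1/n),\tag{4.3}$$

and so $t^{j+1}=(1+O(\eta))\pi^j$. Using also Lemma 2.1, we obtain for all $j\le k$

$$t^j=(1+O(\eta))\pi^j,\quad t^j\ge\tfrac12e,\quad e^Tt^j\le2n,\quad0\le G^j\le3n,\quad0\le H^j\le n,\quad0\le z^j\le2\ell e.\tag{4.4}$$

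### 4.1 Upper bound for $H(z)$

For $j<k$ put $D_j:=\|\sqrt{\pi^j}\,h^j\|$.

**Lemma 4.1.** *For $j<k$,*

$$\|p^{j+1}\|\le(1+O(\eta))D_j+O(\eta)\big(\|p^j\|+\|q^j\|\big)+O(\theta\sqrt n).$$

*Proof.* Let $E:=\frac1n\sum_i\pi_i^j\exp h_i^j=1+O(\eta)$. Then $\pi^{j+1}=\pi^j\exp(h^j)/E$. A weighted mean minimizes the weighted sum of squared deviations, so

$$\Big\|\frac{\pi^{j+1}-\pi^j}{\sqrt{\pi^j}}\Big\|^2=\frac1{E^2}\sum_i\pi_i^j(\exp h_i^j-E)^2\le\frac1{E^2}\sum_i\pi_i^j(\exp h_i^j-1)^2\le(1+O(\eta))D_j^2.$$

By (3.2), (C1) and (4.3),

$$v^{j+1}p^{j+1}=\pi^{j+1}-\pi^j-\theta t^{j+1}-d_x^jd_s^j+O(1/n).$$

Divide by $v^{j+1}=(1+O(\eta))\sqrt{\pi^j}$, and use $\|d_x^jd_s^j\|\le\eta(\|p^j\|+\|q^j\|)$ and $\|v^{j+1}\|\le\sqrt{2n}$. □

**Lemma 4.2.** *For $j\le k$, we have $H^j=O(\theta n/\rho)$ and $\|v^j-e\|^2=O(\theta n/\rho)$.*

*Proof.* Let $j<k$. Entrywise, $(f^j)^2+2\rho f^j\le\kappa^2(\sigma^j)^2$. Since $2\lambda\le\rho$, (4.2) implies

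$$(h^j)^2+2\rho h^j+\rho\gamma^j\le\kappa^2(\sigma^j)^2.\tag{4.5}$$

We shall take the inner product of (4.5) with $\pi^j$. With $E$ as above,

$$H^{j+1}-H^j=n\log E\le n(E-1)\le(\pi^j)^Th^j+D_j^2.$$

If $I$ is the support of $z^{j+1}$, then

$$(\pi^j)^T\gamma^j\ge\frac\lambda2\sum_{i\in I}\pi_i^{j+1}\ge\frac{\lambda n}2\big(1-\exp(-H^{j+1}/n)\big)\ge\frac\lambda4H^{j+1}.$$

Consequently,

$$(1-2\rho)D_j^2+\big(2+\tfrac\lambda4\big)\rho H^{j+1}\le2\rho H^j+\big(1-\tfrac1\ell\big)\|q^j\|^2.\tag{4.6}$$

Next, square Lemma 4.1 using $(a+a')^2\le(1+\frac1{6\ell})a^2+(1+6\ell)a'^2$. As $\eta$, $\ell\eta^2$ and $\rho$ are all $o(1/\ell)$, we get

$$\big(1-\tfrac1{3\ell}\big)\|p^{j+1}\|^2\le(1-2\rho)D_j^2+\tfrac1{6\ell}\big(\|p^j\|^2+\|q^j\|^2\big)+O(\ell\theta^2n).\tag{4.7}$$

For $j\le k$ define

$$\Phi_j:=\big(1-\tfrac1{3\ell}\big)\|p^j\|^2+\big(2+\tfrac\lambda4\big)\rho H^j+4\big(1-\tfrac5{6\ell}\big)\theta(3n-G^j).$$

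Its three terms are nonnegative, and the last is at most $12\theta n$. Add (4.6) and (4.7), and bound $\|q^j\|^2$ by Lemma 3.1(i). Since $\ell\theta\le\lambda$, this gives

$$\Phi_{j+1}\le\Phi_j-\tfrac1{3\ell}\|p^j\|^2-\tfrac14\rho\lambda H^j+O(\ell\theta^2n)\le\big(1-\tfrac\lambda9\big)\Phi_j+O(\lambda\theta n).$$

We have $\Phi_0\le12\theta n$. Hence $\Phi_j=O(\theta n)$ for all $j\le k$, with a constant independent of $k$. This proves the first assertion.

For the second, note that $v^0=e$ and that

$$\|\sqrt{\pi^j}-e\|^2=2n-2e^T\sqrt{\pi^j}\le2n\big(1-\exp(-H^j/(2n))\big)\le H^j.$$

Moreover, for $j<k$, (4.3) gives $\|v^{j+1}-\sqrt{\pi^j}\|^2\le\|t^{j+1}-\pi^j\|_1=O(\theta n)$. □

### 4.2 Upper bound for $\|q\|$

Let $T:=\lceil1/\rho\rceil$. The purpose of (C2) is to prevent any variable from shrinking by more than a constant factor within $T$ iterations.

**Lemma 4.3.** *There is an absolute constant $C$ such that $x^{j'}\le Cx^j$ and $s^{j'}\le Cs^j$ whenever $0\le j'\le j\le k$ and $j-j'\le T$.*

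*Proof.* A step with index $l<k$ multiplies $x/s$ by $(v^l+d_x^l)/(v^l+d_s^l)$. By (4.1) and (4.4), the absolute value of the logarithm of this factor is at most $(1+O(\eta))\sigma^l$. By (C2) and (4.2), $\kappa\sigma^l\le h^l+4\rho e$. Summing over $l$ and using $0\le z\le2\ell e$, we get

$$\Big|\log\frac{x^j/s^j}{x^{j'}/s^{j'}}\Big|\le\Big(1+\frac2\ell\Big)\big(z^j-z^{j'}+4\rho Te\big)\le z^j-z^{j'}+O(1).$$

On the other hand, (4.4) and $\theta T\le1$ give

$$\log\frac{x^js^j}{x^{j'}s^{j'}}=z^j-z^{j'}+O(1).$$

Adding and subtracting the two logarithms shows that $\log(x^j/x^{j'})$ and $\log(s^j/s^{j'})$ are bounded below by an absolute constant. □

**Lemma 4.4.** *For $j\le k$, we have $\|q^j\|\le\|p^j\|+O(\lambda\sqrt n)$.*

*Proof.* We omit the index $j$ and apply Lemma 3.1(ii).

If $j<T$, take $\alpha=-\theta\nu(e-x^*)v/x$ and $\beta=-\theta\nu(e-s^*)v/s$. Lemma 4.3 gives $x,s\ge e/C$, so both vectors have norm $O(\theta\sqrt n)$.

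If $j\ge T$, let primes refer to iterate $j-T$, and put $\bar x:=x'/x$ and $\bar s:=s'/s$. By (2.2) we may take

$$\alpha=\zeta v(e-\bar x),\qquad\beta=\zeta v(e-\bar s),\qquad\zeta:=\frac{\theta\nu}{\nu'-\nu}\le\frac1T\le\rho.$$

Lemma 4.3 gives $\bar x,\bar s\le Ce$. We use the identity

$$e-\bar x=(e-\sqrt{\bar x\bar s})+\sqrt{\bar x}\,(\sqrt{\bar s}-\sqrt{\bar x})$$

and its counterpart for $\bar s$. They show that $\|\alpha\|^2+\|\beta\|^2=O(\rho^2)(S_1+S_2)$, where

$$S_1:=\|v(e-\sqrt{\bar x\bar s})\|^2,\qquad S_2:=\|v(\sqrt{\bar x}-\sqrt{\bar s})\|^2.$$

Since $\nu'/\nu=1+O(\theta/\rho)$, Lemma 4.2 yields

$$S_1=\|v-\sqrt{\nu'/\nu}\,v'\|^2=O(\theta n/\rho).$$

Furthermore, $(\sqrt{\bar x}-\sqrt{\bar s})^2=(e-\sqrt{\bar x\bar s})^2-(e-\bar x)(e-\bar s)$. Hence, by (2.3) and (4.4),

$$S_2=S_1-\frac{(x-x')^T(s-s')}\nu\le S_1+4n\,\frac{\nu'-\nu}\nu=O(\theta n/\rho).$$

Thus $\|\alpha\|^2+\|\beta\|^2=O(\rho\theta n)=O(\lambda^2n)$. □

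### 4.3 Feasibility and sparsity

**Lemma 4.5.** *In every controlled run with last index $k$, we have $\|p^k\|\le\eta$, $\|q^k\|\le\eta$ and $x^{k+1},s^{k+1}>0$, and (4.4) holds. Moreover, $g^k:=g(z^k,t^k)$ satisfies*

$$\|g^k-(p^k)^2\|_\infty\le\rho^2/16+O(1/n),\tag{4.8}$$

*and $(z^k,g^k)\in\Sigma$.*

*Proof.* We use induction on $k$, so we may assume (4.1). Lemma 4.2 gives $H^k=O(n\ell^{-9})\le n/2$.

For $j<k$, (4.2) gives $D_j\le\kappa\|q^j\|+2\lambda\sqrt n$. Lemmas 4.1 and 4.4 then imply

$$\|p^{j+1}\|\le(\kappa+O(\eta))\|p^j\|+O(\lambda\sqrt n)\le\big(1-\tfrac1{2\ell}\big)\|p^j\|+O(\lambda\sqrt n).$$

Since $p^0=0$, it follows that $\|p^k\|=O(\ell\lambda\sqrt n)=O(\ell^{-3/2})$. Lemma 4.4 gives the same estimate for $\|q^k\|$. The constants do not depend on $k$, so both norms are at most $\eta$. As $t^k\ge e/2$, the next iterate is positive.

By (C1), $(\pi^k-t^k)^2/t^k=(p^k)^2+O(1/n)$. This proves (4.8) and $g^k\le e$. A nonzero entry $g_i^k$ requires $(p_i^k)^2\ge\rho^2/32$, so there are at most $32\eta^2/\rho^2\le K$ such entries.

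It remains to count the nonzero entries of $z^k$. Set $f^j=0$ for $j<0$. From $f^j\le(\sigma^j)^2/(4\rho)$ we get $e^Tf^j\le\eta^2/\rho$. Let $M$ be the least power of two with $M\ge4\ell/\lambda$. We claim that if $z_i^k>0$, then

$$\sum_{j=k-J}^{k-1}f_i^j\ge\frac{J\lambda}2\quad\text{for some }J\in\{1,2,4,\dots,M\}.\tag{4.9}$$

Let $l\ge1$ be minimal with $z_i^{k-l}=0$. If $l\le M$, then (4.2) shows that the last $l$ terms $f_i^j$ sum to more than $l\lambda$, and we round $l$ up to a power of two. If $l>M$, then the last $M$ terms sum to at least $M\lambda-z_i^{k-M}\ge M\lambda-2\ell\ge M\lambda/2$. This proves the claim.

For a given $J$, at most $2\eta^2/(\rho\lambda)=2n\ell^{-13/6}$ indices $i$ satisfy the inequality in (4.9). There are $O(\ell)$ values of $J$. Thus $z^k$ has $O(n\ell^{-7/6})\le K$ nonzero entries. □

### 4.4 Complexity analysis

We can now prove the main result.

**Theorem 4.6.** *There is an absolute constant $n_0$ such that, for every $n\ge n_0$, the update $\theta=1/(\sqrt n\log^7n)$ is safe for the $C^\infty$ diffeomorphism $\Psi_n$. For every pair (P), (D) with $n$ variables and every $\xi$ satisfying (2.1), the algorithm in Figure 1 with this $\theta$ and $\Psi_n$ stops after at most*

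$$\Big\lceil\sqrt n\,\log^7n\ \Big[\log\frac{\max\{2n\xi^2,\|r_b^0\|,\|r_c^0\|\}}\epsilon\Big]_+\Big\rceil$$

*iterations, at a point with $x,s>0$ whose duality gap and residual norms are at most $\epsilon$.*

*Proof.* We show by induction that the iterates $0,\dots,k$ form a controlled run and that

$$\|w^k-\Gamma(u^k)\|_\infty\le n^{-2},\qquad\text{where }u^k:=(z^k,g(z^k,t^k)).\tag{4.10}$$

For $k=0$ we have $t^0=e$, $u^0=0$ and $w^0=F(e)=e=\Gamma(0)$.

Assume the claim for $k$. By Lemma 4.5, the next iterate is positive and $u^k\in\Sigma$. Write $t=t^{k+1}$. By (3.2) and (4.10),

$$\|(1-\theta)t-\Gamma(u^k)\|_1\le\frac1n+\frac{\eta^2}2\le\frac1{800}.$$

Hence $t\in\Omega_0\cap B_{u^k}$, and (3.4) gives $\|\hat u(t)-u^k\|_\infty\le n^{-3}$. In particular, $\pi(\hat z)=(1+O(n^{-3}))\pi^k=\pi^k+O(n^{-2})$. Therefore

$$(1-\theta)t-\pi(\hat z)=d_x^kd_s^k+O(1/n).$$

Recall that $(q^k)^2=(p^k)^2-4d_x^kd_s^k$. From (3.5), (4.8) and $\pi(\hat z)\ge e/2$ we obtain

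$$\|\hat\sigma(t)^2-(\sigma^k)^2\|_\infty\le\rho^2/8+O(1/n)\le\rho^2/4.$$

It follows that $\|\hat\sigma(t)-\sigma^k\|_\infty\le\rho/2$. So $z^{k+1}:=Z(t)$ satisfies (C2) with

$$\tilde\rho=\tfrac32\rho e-\kappa(\hat\sigma(t)-\sigma^k),\qquad\tilde\lambda=\tfrac32\lambda e-(\hat z-z^k).$$

Since $\chi(t)=1$, the next target is $w^{k+1}=F_1(t)$, which is within $n^{-2}$ of $F_0(t)=\Gamma(u^{k+1})$. This is (4.10) for $k+1$, and (C1) follows from Lemma 3.2. The induction is complete.

After $k$ iterations the residuals have been multiplied by $(1-\theta)^k$, and (4.4) gives $x^Ts\le2n\xi^2(1-\theta)^k$. The iteration bound follows. □

## 5 Lower Bounds

We first show that only the logarithmic factor in Theorem 4.6 is open to improvement.

**Theorem 5.1.** *If $\theta$ is safe for some transformation in dimension $n$, then $\theta<1/\sqrt n$. With a safe update, the algorithm therefore needs at least $(\sqrt n-1)\log(\max\{\|r_b^0\|,\|r_c^0\|\}/\epsilon)$ iterations from any infeasible start.*

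*Proof.* Let $e_i$ denote the $i$th unit vector. Take $A=(e+\sqrt n\,e_1)^T$, $b=0$, $c=0$ and $\xi=1$, so that (2.1) holds with $x^*=s^*=0$. Every Newton map satisfies $F(e)=e$. Substitution in (3.1) shows that the first step has $\Delta x=-\Delta s=-\theta\sqrt n\,e_1$ and $\Delta y=-\theta$. Thus $x_1^+=1-\theta\sqrt n$, which must be positive.

The second assertion holds because each iteration multiplies the residuals by exactly $1-\theta$, and $-\log(1-\theta)\le\theta/(1-\theta)$. □

We next turn to the usual componentwise transformations. Gu and Roos [4] showed that the quantity responsible for the factor $n$ in the analysis of [15] can be large. To compare transformations we need more, namely a problem on which the iterates lose positivity.

**Theorem 5.2.** *Let $\psi\in C^1(0,\infty)$ be concave or convex, with $\psi'>0$. There is a constant $C_\psi$ such that, for every $n$, each safe update for the componentwise transformation given by $\psi$ satisfies $\theta\le C_\psi/n$.*

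In particular, this applies to $t$, $\sqrt t$ and $\sqrt t/(2(1+\sqrt t))$.

*Proof.* Here $F$ denotes the scalar Newton map of $\psi$. It is continuous, with $F\le1$ in the concave case and $F\ge1$ in the convex case. Since $F(t)-1=o(t-1)$, we can fix $\delta\in(0,1/13]$ such that $|F(t)-1|\le|t-1|/4$ whenever $|t-1|\le\delta$.

Suppose there is a sequence of safe pairs $(n,\theta)$ with $n\theta\to\infty$. All limits below are taken along this sequence, and constants may depend on $\psi$. By Theorem 5.1, $\theta\to0$. Put $N:=\min\{n-2,\lfloor\theta^{-3/2}\rfloor\}$, so that $\theta N\to\infty$ and $\theta\sqrt N\to0$.

*The problem.* Let $\nu_k=(1-\theta)^k$, and let $k^*$ be the first index with $\nu_{k^*}\le1/4$. Put $\bar\nu:=(1-\theta/2)\nu_{k^*}$ and $\gamma:=\bar\nu/(1-\bar\nu)\le1/3$. Take

$$A=(1,\,2,\,\underbrace{-1,\dots,-1}_{N}),\qquad b=0,\qquad c=\gamma e_2,\qquad\xi=1.$$

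Then (2.1) holds with $x^*=0$ and $s^*=c$. To obtain $n$ variables, append zero columns with zero costs. For a componentwise transformation these do not affect the other coordinates, so we disregard them.

By symmetry, coordinates $3,\dots,N+2$ remain equal. The equations (2.2) give

$$2s_1-s_2=(1+\gamma)(\nu-\bar\nu),\qquad s_1+s_3=2\nu,\qquad x_1+2x_2=3\nu+N(x_3-\nu).\tag{5.1}$$

At iterate $k^*-i$, the first right-hand side is at least $\theta(2i+1)/10$ for $0\le i\le k^*$. For each fixed $i\ge-1$, it equals $(1+o(1))\theta(2i+1)/6$.

*The iterates well before $k^*$.* Suppose that $\|t-e\|\le\delta$ at iterate $k^*-i$. Then $\|p\|\le2\delta$. We have $x_1=O(1/(\theta(i+1)))$ by (5.1), and $x_3=O(1)$ by Lemma 2.1. The vector $\tilde c:=c-\frac\gamma2A^T$ has bounded entries, and $\tilde c_2=0$. Lemma 3.1(ii) applies with $\alpha=-\theta v$ and $\beta=-\theta v+\theta\tilde cx/(\nu v)$, and gives

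$$\|q\|\le2\delta+O(\theta\sqrt N)+O(1/(i+1)).$$

Hence there is a constant $i_0$ such that $\|q\|\le3\delta$ whenever $i\ge i_0$ and $n$ is large. In that case (3.2) gives

$$\|(1-\theta)t^+-e\|\le\delta/4+13\delta^2/4\le\delta/2,$$

so $\|t^+-e\|\le\delta$. By induction, $\|t-e\|\le\delta$ at iterate $k^*-i_0$.

*The last $i_0$ iterates.* Call $i\in\{0,\dots,i_0\}$ *regular* if, at iterate $k^*-i$, the numbers $t_1$ and $F(t_1)$ are bounded above, $|t_2-1|\le\delta$ for large $n$, and $t_3\to1$. The index $i_0$ is regular, because there $|t_3-1|\le\delta/\sqrt N$.

In each coordinate, (3.1) implies

$$\frac{x^+}x+\frac{s^+}s=1+\frac{F(t)}t,\qquad(1-\theta)t^+=\zeta\big(F(t)+(1-\zeta)t\big),\tag{5.2}$$

where $\zeta$ is either of the two ratios $x^+/x$ and $s^+/s$. Both ratios are positive, since $\theta$ is safe.

Let $i$ be regular. By (5.1), $x_1=O(1/\theta)=o(N)$ and $x_3\ge t_3/2$. Hence $x_2\ge(1/8-o(1))N$, and $s_2=O(1/N)=o(\theta)$. Now (5.2) gives

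$$s_2^+=o(\theta),\qquad x_1^+\le x_1+\nu F(t_1)/s_1=o(N).\tag{5.3}$$

If $i\ge1$, we check the three coordinates of the next iterate using (5.1)–(5.3).

- We have $s_1^+/s_1\to(2i-1)/(2i+1)\in[1/3,1)$. So $t_1^+$ is bounded, and in the convex case it is also bounded away from zero. In both cases $F(t_1^+)$ is bounded above.
- Both $s_3$ and $s_3^+$ tend to $1/2$. So $t_3^+\to1$, and both $x_3$ and $x_3^+$ tend to $1/2$.
- Both $x_2/N$ and $x_2^+/N$ tend to $1/8$. So $t_2^+=F(t_2)+o(1)$.

Thus $i-1$ is regular, and by induction $0$ is regular. For $i=0$, the first equation in (5.1) at iterate $k^*+1$ requires $s_2^+\ge(1-o(1))\theta/6$. This contradicts (5.3). □

**Remark 5.3.** Take $\theta$ as in Theorem 4.6, and start a step from the exact $\mu$-center of the above problem at level $\nu_{k^*}$. There $t=w=e$ for every transformation, so the argument for $i=0$ shows that the step loses positivity when $n$ is large. Hence Theorem 4.6 cannot be proved by exhibiting an invariant neighborhood of the central path, as is done in [7]. On this problem, the iterates generated by $\Psi_n$ have to leave the path before they reach that level.

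## 6 Conclusions

When the transformation may couple the centering equations, the best safe update for the method of [7] lies between $1/(\sqrt n\log^7n)$ and $1/\sqrt n$ for all large $n$. For the function used in [7], and for every other fixed concave or convex $C^1$ function applied componentwise, the order $1/n$ cannot be improved.

We have not optimized the power of the logarithm, and we do not know whether a transformation with the same guarantee can be evaluated in polynomial time. Theorem 5.2 does not cover componentwise functions that depend on $n$, or those that are neither concave nor convex. It would be interesting to know whether the bound $O(1/n)$ holds for them as well.
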